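# Continuing after Failure: Lower Bounds for Typed SLD-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typed SLD-resolution (TSLD) detects run-time type errors in logic programs. To find errors hidden behind a failure, it keeps executing a query after a unification has failed. We prove that this has a cost which rewriting the program cannot remove. We give a function-free program of five clauses and two families of databases on which it fails with SLD-trees of linear size. Under every selection rule, every equivalent function-free program has infinite TSLD-trees on all large databases of the first family, and TSLD-trees of at least exponential size on the second. The same holds with function symbols if proofs use only a fixed finite set of types. For unrestricted definite programs and the leftmost rule, the best possible size on the second family is quadratic. All bounds are unconditional.

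## 1 Introduction

Type systems for logic programs usually work before execution, either by checking declarations [MO84] or by approximating the success set [FSVY91]. Barbosa, Florido and Santos Costa [BFC22] moved the check into resolution itself. In their Typed SLD-resolution, unification returns a unifier, *false*, or the type error *wrong*. Since *false* ∧ *wrong* = *wrong*, a derivation does not stop at *false*. It discards the failed atom and executes the others.

The successful derivations are the same as in SLD-resolution. The rest of the search space can be very different.

*Example 1.* Consider the following program:

```
par(1,2).  par(2,3).
anc(X,Y) :- par(X,Y).
anc(X,Y) :- par(X,Z), anc(Z,Y).
```

The leftmost SLD-tree for $anc(2,3)$ is finite. The TSLD-tree is infinite, because using the fact $par(1,2)$ twice gives

$$anc(2,3) \Rightarrow par(2,Z),anc(Z,3) \Rightarrow false,anc(Z,3) \Rightarrow false,par(Z,Z'),anc(Z',3) \Rightarrow false,anc(2,3).$$

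A programmer can repair this by replacing the last clause, so that a failure discards the recursive call too:

```
anc(X,Y) :- par(U,Z), step(U,X,Z,Y).
step(X,X,Z,Y) :- anc(Z,Y).
```

We ask how far such repairs can go. The one above works for every function-free tail-recursive program, but we show that no function-free repair works in general. We give a function-free program $R$ and, for each $n=2^h$, databases $C_h$ and $A_h$ with fewer than $6n$ facts. On both, $R$ fails with an SLD-tree of size $O(n)$. We prove the following about all programs equivalent to $R$.

1. A function-free program with at most $w$ variables per clause has an infinite TSLD-tree on $C_h$ whenever $h\ge 2w$, under every selection rule.
2. On $A_h$, its TSLD-trees have at least $n^{n/(w4^w)}$ nodes. For $w\ge 8$, size $n^{O(1+n/2^{w/2})}$ can be achieved.
3. If function symbols may be used freely, the optimal size of the leftmost TSLD-tree on $A_h$ is $\Theta(n^2)$.

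Divergence and exponential size also hold for programs with function symbols whose proofs use a fixed finite set of types, in the sense of [BFC22]. They persist if an implementation merges all the failing alternatives of a call into one.

The closest earlier discussion is in [BFC24]. It observes that a long query which fails in one SLD-step can take hundreds of TSLD-steps, and argues for a compromise between error detection and efficiency. The interpreter of [GBE26] implements the continuation after *false*. We know of no earlier bound on TSLD-trees that covers all equivalent programs.

Our proofs use several classical ideas. Paterson and Hewitt [PH70] showed that evaluating a binary tree needs unboundedly many registers. Related limits of linear Datalog, and their connection with pathwidth, appear in [AC89, Dal05]. Those results concern programs too weak to compute a query. Our programs may use any recursion and do compute the query, so we must instead limit their ability to *stop* a branch. For this we combine a lemma on typed unification with a movable parity defect, as in [Tse68, CFI92], and with Parsons' evasion argument for trees [Par78]. The general upper bound is a form of binarization [TB90].

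Section 2 fixes the definitions. Section 3 shows how a failure can be confined to part of a derivation. Section 4 presents the program and the databases. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminary Concepts

We recall what we need from [BFC22] and then define the programs to be compared.

### 2.1 Typed Unification

Each constant has a base type, such as *int*. A ground term $f(t_1,\dots,t_k)$ has type $f(\sigma_1,\dots,\sigma_k)$, where $\sigma_i$ is the type of $t_i$. A type therefore determines the size of its terms.

Typed unification rewrites a set of equations. It uses the usual rules for decomposition, deletion of trivial equations, orientation and variable elimination. The remaining cases are treated as follows.

- An equation between distinct constants of the same type is deleted, and a failure is recorded. The same happens to $X=t$ if $X$ occurs in $t$ and $t\neq X$.
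- Any other equation between non-variable terms with different principal symbols stops the algorithm with *wrong*.

When no rule applies, the result is *false* if a failure was recorded, and otherwise the substitution given by the remaining equations. A substitution is returned exactly when the terms are unifiable, and it is then an mgu.

### 2.2 TSLD-trees

A TSLD-step selects an atom of the query and unifies it with the head of a renamed clause for the same predicate. If this gives an mgu, the step is an ordinary SLD-step, and we say that it *succeeds*. If it gives *wrong*, the derivation ends. If it gives *false*, the selected atom is replaced by the marker *false*, and the derivation continues with the other atoms unchanged.

In a *TSLD-tree*, a node has one child for each clause for the selected predicate. We allow any selection rule, even one that depends on the program, the database and the history. The *size* of a tree is its number of nodes.

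All the *false* children of a node carry the same query. A *reduced* TSLD-tree keeps only one of them at each node. Every TSLD-tree contains a reduced one, so lower bounds for reduced trees hold for both kinds.

### 2.3 Programs and Databases

Fix a finite set of *extensional* predicates. A *database* is a finite set of facts for these predicates, with integer arguments. A *program* is a finite set of definite clauses with no extensional head.

A program $P$ *accepts* a database $D$ if the atom $goal$ follows from $P\cup D$. Two programs are *equivalent* if they accept the same databases. A tree *for $P$ on $D$* is a tree for the query $goal$ in $P\cup D$.

**Definition 1 (Unfolding).** An *unfolding* of $P$ is a finite ordered tree labelled by ground atoms, with root $goal$. Nodes with extensional labels are leaves, called *look-ups*. Every other node is a *clause node*: it is assigned a clause of $P$, and together with its children it forms an instance of that clause. The unfolding is a *proof on $D$* if all its look-ups are facts of $D$.

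Thus $P$ accepts $D$ exactly when it has a proof on $D$.

**Definition 2 (Width).** A proof has *width* $w$ if each of its clause instances contains at most $w$ distinct constants that do not occur in $P$. A program has width $w$ if it has such a proof on every database that it accepts. We always take $w\geq1$.

A function-free program with at most $w$ variables per clause has width $w$. A program with function symbols has some finite width if its proofs can be chosen with all argument types in one finite set, independent of the database.

## 3 Guided Derivations

To find long or numerous branches, we follow an unfolding that is incorrect in a few places. We mark those places with a new constant $*$, which occurs in no program or database. A fact *matches* an atom if it is obtained by replacing each occurrence of $*$ with an integer. Different occurrences may receive different integers.

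**Definition 3 (Guide).** A *guide on $D$* is an unfolding, possibly containing $*$, in which each look-up is assigned a matching fact of $D$. A node is *clear* if its label does not contain $*$.

A guide determines a branch in every TSLD-tree for $P$ on $D$, reduced or not. Associate the initial atom with the root of the guide. When the atom associated with a node $u$ is selected, use the clause or fact assigned to $u$. If the step succeeds, associate the new atoms with the children of $u$. We say that this branch *follows* the guide.

**Lemma 1 (Confinement of failure).** *The branch that follows a guide is finite and does not reach* wrong. *Its steps at clear nodes succeed. It selects every node whose proper ancestors are all clear.*

*Example 2.* Take the database $\{start(1),stop(2)\}$ and the program

```
goal :- test, rest.
test :- start(X), stop(X).
rest.
```

There is no proof, but there is a guide with look-ups $start(*)$ and $stop(*)$. Whichever look-up is selected second fails. The node $rest$ is clear and is executed regardless.

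## 4 The Hard Instances

### 4.1 The Program and the Databases

The program $R$ is a small interpreter. It evaluates the expression at the current location and uses the value to choose the next location.

```
goal     :- start(X), run(X).
run(X)   :- stop(X).
run(X)   :- val(X,V), next(X,V,Y), run(Y).
val(X,V) :- leaf(X,V).
val(X,V) :- node(X,Y,Z), val(Y,A), val(Z,B), op(A,B,V).
```

The predicates without clauses are extensional. All data are integers, so no derivation of $goal$ in $R$ reaches *wrong*.

Let $G$ be the complete binary tree of height $h\geq1$, with root $r$ and $n=2^h$ leaves. We speak of *vertices* of $G$ and of *nodes* of other trees. For each vertex $x$, take integers $x,x^0,x^1$ that name the vertex and its two possible values. Take one further integer $s$. All these integers are distinct. Let $E$ consist of

- $leaf(x,x^0)$, for each leaf $x$;
- $node(x,y,z)$ and $op(y^a,z^b,x^{a\oplus b})$, for each vertex $x$ with children $y,z$ and all $a,b\in\{0,1\}$.

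So $E$ describes the exclusive-or of $n$ zeros. Define

$$A_h=E\cup\{start(r),\ next(r,r^1,s),\ stop(s)\},\qquad C_h=A_h\cup\{next(r,r^1,r)\}.$$

On either database, leftmost SLD-resolution visits each vertex once, obtains the single value $r^0$, and fails at $next(r,r^0,Y)$. The SLD-tree has size $O(n)$. As the answer is negative, a search cannot end early by finding a solution.

We also need accepted databases. For $m\geq1$, let $U_{h,m}$ consist of $m$ disjoint copies of $E$, with constants $x_j,x_j^0,x_j^1$ in copy $j$, together with

$$start(r_1),\qquad next(r_j,r_j^0,r_{j+1})\quad(1\le j\le m),\qquad stop(s),$$

where $r_{m+1}=s$. The constants of the copies are fresh integers that do not occur in the program under discussion. The program $R$ accepts $U_{h,m}$, and rejects it if any $next$ fact is removed.

### 4.2 Moving a Defect

We can fold $U_{h,m}$ into $C_h$ at the price of one incorrect leaf value, and we may choose the leaf.

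**Definition 4 (Folding maps).** Let $\ell$ be a leaf of $G$. The map $\varphi_\ell$ sends $x_j$ to $x$. It sends $x_j^a$ to $x^{a\oplus1}$ if $x$ is on the path from $r$ to $\ell$, and to $x^a$ otherwise. It fixes all other symbols. The map $\psi_\ell$ is the same, except that it sends every $\ell_j^a$ to $*$.

Paths always include their endpoints.

**Lemma 2 (Folding).** *Let $D=A_h$ if $m=1$, and $D=C_h$ otherwise.*

1. *$\varphi_\ell$ sends every fact of $U_{h,m}$, except the facts $leaf(\ell_j,\ell_j^0)$, to a fact of $D$.*
2. *$\psi_\ell$ sends every fact of $U_{h,m}$ to an atom matched by a fact of $D$.*
3. *If $x$ is not on the path between $\ell$ and $\ell'$, then $\varphi_\ell$ and $\varphi_{\ell'}$ agree on every $x_j^a$. So do $\psi_\ell$ and $\psi_{\ell'}$.*

A clause instance of small width mentions few vertices. The next lemma, a form of the argument in [Par78], keeps the incorrect leaf away from a whole sequence of such instances.

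**Lemma 3 (Evasion).** *Let $S$ be a complete binary tree of height $2d$, with $d\geq0$. Let $B_1,\dots,B_k$ be sets that each contain at most $d$ vertices of $S$. Then there are leaves $\ell_1,\dots,\ell_k$ of $S$ such that $\ell_i\notin B_i$ and, for $i<k$, the path between $\ell_i$ and $\ell_{i+1}$ avoids $B_i\cap B_{i+1}$.*

Let $T$ be a proof on $U_{h,m}$. For a clause node $u$, let $B_u$ be the set of vertices $x$ such that some $x_j$ or $x_j^a$ occurs in the clause instance at $u$. A *trunk* is a non-empty set $K$ of clause nodes that is closed under taking ancestors. Its *tips* are its nodes with no child in $K$.

Suppose that a leaf $\ell_u$ of $G$ is chosen for each $u\in K$. We obtain $T^\varphi$ by applying $\varphi_{\ell_u}$ to the label of each node $v$, where $u$ is the lowest node of $K$ on the path from the root to $v$. We obtain $T^\psi$ from the maps $\psi_{\ell_u}$ in the same way.

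**Lemma 4 (Transfer).** *Suppose that $T$ has width $w$, that $h\ge2w$, and that $K$ has at most $L$ tips, where $w(L-1)<n/4^w$. Then the leaves $\ell_u$ can be chosen so that:*

1. *$\ell_u\notin B_u$ for every $u\in K$;*
2. *$T^\varphi$ and $T^\psi$ are unfoldings;*
3. *$T^\psi$, with a suitable assignment of facts, is a guide on $C_h$, and on $A_h$ if $m=1$. The nodes of $K$ and their children are clear in it.*

## 5 Lower Bounds

Taking a long path as the trunk gives our first result.

**Theorem 1 (Loss of termination).** *Let $P$ be a program of width $w$ equivalent to $R$, and let $h\ge2w$. Then every TSLD-tree for $P$ on $C_h$, reduced or not, is infinite.*

Such a program can evaluate the expression and can follow the $next$ facts. What it cannot do is make the incorrect value stop the loop.

On $A_h$ there is no loop, and termination is possible. However, a correct proof of small width must split into many independent subproofs. Each can be spoiled without stopping the others.

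**Theorem 2 (Exponential size).** *Let $P$ be equivalent to $R$, and suppose that $P$ has a proof of width $w$ on $U_{h,1}$. Put $L=\lceil n/(w4^w)\rceil$ and assume $h\geq2w$. Then every TSLD-tree for $P$ on $A_h$ has at least $n^L$ nodes, and every reduced one has at least $2^L$ nodes.*

For $h<2w$, the bound $n^{n/(w4^w)}$ stated in the introduction is less than $n$. It still holds, as we note after the proof.

In Theorem 2, $w$ may depend on $h$, so the theorem applies to all definite programs. Polynomial size requires proofs of width $\Omega(\log n)$, and hence terms with unboundedly large types. Even with such terms, a quadratic cost remains.

**Theorem 3 (Quadratic size).** *Let $P$ be any program equivalent to $R$, and let $h\ge4$. The leftmost reduced TSLD-tree for $P$ on $A_h$ has at least $n^2/2$ nodes. On $U_{h,1}$, the same bound holds under every selection rule.*

This cost comes from the loss of indexing. In an SLD-tree, a look-up has children only for the facts that unify with it. In a TSLD-tree, a look-up that excludes some fact also has a *false* child, which repeats the remaining work. Avoiding that child means enumerating the whole table.

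## 6 Upper Bounds

We first give a notation for the repair used in Example 1.

**Definition 5 (Guarded clause).** For an extensional predicate $e$, the expression $H\leftarrow e(\bar t)\triangleright\beta$ abbreviates

$$H\leftarrow e(\bar Y),\,g(\bar Y,\bar X)\qquad\qquad g(\bar t,\bar X)\leftarrow\beta.$$

Here $g$ is a new predicate, $\bar Y$ are distinct fresh variables, and $\bar X$ are the variables of $H$. The body $\beta$ may itself be guarded.

Unfolding $g$ shows that $\triangleright$ has the logical meaning of a comma. Operationally, suppose that a query with a single atom is resolved with the first clause under the leftmost rule. Then $e(\bar Y)$ unifies with every fact for $e$. The following step either ends the branch or produces the instance of $\beta$ that SLD-resolution would produce from that fact. A guard therefore costs $O(|D|)$ nodes, and nothing is executed after it fails.

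Call a program *tail-recursive* if, in each body, all atoms except possibly the last are extensional.

**Theorem 4 (Explicit stack).** *Every program $P$ has an equivalent program $P'$ with the following property. If the leftmost SLD-tree for $P$ on a non-empty database $D$ has finite size $t$, then the leftmost TSLD-tree for $P'$ on $D$ has size $O(t|D|)$, with a constant depending on $P$. If $P$ is function-free and tail-recursive, then $P'$ can be chosen function-free.*

For $R$ this gives size $O(n^2)$ on $A_h$ and $C_h$, so Theorem 3 is tight. The program $R'$ stores the current SLD-query in a list, which has $O(h)$ elements on $U_{h,m}$. Proofs of width $\Theta(\log n)$ are thus both necessary and sufficient for polynomial size on $A_h$.

For smaller widths, we keep a bounded stack in the arguments of a predicate and use ordinary recursion only on tall expressions.

**Theorem 5 (Bounded stack).** *For every $k\ge1$ there is a function-free program $R_k$ equivalent to $R$, with at most $2k+6$ variables per clause, whose leftmost TSLD-tree on $A_h$ has size $n^{O(1+n/2^k)}$. The implied constant is absolute.*

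The exponent in Theorem 2 must therefore decrease exponentially with $w$.

## 7 Conclusions and Future Work

TSLD-resolution preserves the answers of SLD-resolution, and we have shown that this guarantee cannot be extended to termination or cost. Within function-free programs, or programs with finitely many types, no rewriting and no selection rule restores termination or polynomial size in general. Storing the stack in a term does restore both. Under the leftmost rule, the overhead is then a factor linear in the database, which is optimal in the worst case.

**Recursive types:** the regular types of [BFC24] give one type to lists of all lengths. Finitely many such types do not bound the width, so Theorems 1 and 2 give no obstacle to using a list as a stack. They do apply to function-free programs over integers in that setting, since there both typed unification algorithms behave like ordinary unification.

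**Limited continuation:** our bounds concern trees in which execution always continues after *false*. They do not cover tabling, or an interpreter that abandons a branch after a fixed number of failures. It would be useful to know the best possible cost as a function of that number.

## A Proofs for Theorems

### Lemma 1 (Confinement of failure)

*Proof.* We treat atoms as terms. Let $\mu$ map variables to ground terms, possibly containing $*$. Define when a term *fits* a ground term by three rules:

- a variable $X$ fits $\mu(X)$;
- $f(t_1,\dots,t_k)$ fits $f(q_1,\dots,q_k)$ if each $t_i$ fits $q_i$, where $k\ge0$;
- every integer fits $*$.

By induction on terms, if $t$ fits $\mu(X)$, then substituting $t$ for $X$ preserves fitting. Also, if $X$ occurs properly in $t$ and $t$ fits $q$, then $\mu(X)$ is a proper subterm of $q$.

We maintain the invariant that, for some $\mu$, every atom of the current query fits the label of its node. This holds initially. Consider a step at a node $u$. If $u$ is a clause node, extend $\mu$ to the fresh variables of the clause by the substitution that gives the instance at $u$. The head and the body atoms then fit their labels. If $u$ is a look-up, its assigned fact fits its label.

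Throughout unification, the two sides of each equation fit a common subterm of the label of $u$. This holds for the initial equation and is preserved by decomposition, deletion and orientation. In an equation $X=t$, the common subterm is $\mu(X)$. Hence variable elimination preserves the property as well, and $X$ cannot occur properly in $t$.

Suppose that two non-variable terms with different principal symbols fit the same term $q$. Then $q=*$, and both terms are integers, because $*$ never occurs in a derivation. So unification never returns *wrong*, and it can return *false* only if $u$ is not clear.

After *false*, the other atoms are unchanged. After success, every binding $X\mapsto t$ of the mgu has $t$ fitting $\mu(X)$. The invariant is preserved in both cases.

Each node is selected at most once, and the branch continues while any atom remains. It is therefore finite and ends with no atoms. By induction on depth, every node with only clear proper ancestors is introduced, and hence selected. ∎

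### Lemma 2 (Folding)

*Proof.* An internal vertex on the path from $r$ to $\ell$ has exactly one child on that path, and every other vertex has none. So $\varphi_\ell$ preserves the parity condition in each $op$ fact. The images of the $node$, $start$ and $stop$ facts lie in $D$, as do the images of the $leaf$ facts for leaves other than $\ell$. The fact $next(r_j,r_j^0,r_{j+1})$ becomes $next(r,r^1,r)$ if $j<m$, and $next(r,r^1,s)$ if $j=m$. This proves (1).

For the facts covered by (1), the image under $\varphi_\ell$ matches the image under $\psi_\ell$. The remaining facts become $leaf(\ell,*)$, which is matched by $leaf(\ell,\ell^0)$. This proves (2).

A vertex outside the path between $\ell$ and $\ell'$ is neither of these leaves, and is an ancestor of both or of neither. This proves (3). ∎

### Lemma 3 (Evasion)

*Proof.* We use induction on $d$. For $d=0$, the sets avoid the only vertex.

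For $d\ge1$, choose three of the four subtrees rooted at depth two, and call them $S_1,S_2,S_3$. An index $i$ is *heavy for $S_j$* if $|B_i\cap S_j|=d$. In that case $B_i$ meets $S$ only inside $S_j$, so $j$ is unique.

Cut $[1,k]$ at its heavy indices. This gives intervals with no heavy interior index, in which consecutive intervals share an endpoint. For each interval, choose a subtree $S_j$ for which neither endpoint is heavy. Every set in the interval has at most $d-1$ vertices in $S_j$. The induction hypothesis gives suitable leaves of $S_j$ for that interval.

At a shared endpoint $i$ we have two leaves, $\ell_i$ from the left interval and $\ell_i'$ from the right one. We keep $\ell_i$. Both lie outside the subtree for which $i$ is heavy, so the path between them avoids that subtree, and hence avoids $B_i$. The path from $\ell_i$ to $\ell_{i+1}$ is contained in the union of this path and the path from $\ell_i'$ to $\ell_{i+1}$. It therefore avoids $B_i\cap B_{i+1}$. ∎

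### Lemma 4 (Transfer)

*Proof.* Every $B_u$ has at most $w$ elements. Call a node of $K$ *branching* if it has at least two children in $K$. There are at most $L-1$ branching nodes, so their sets contain at most $w(L-1)$ vertices in total. The tree $G$ has $n/4^w$ disjoint subtrees of height $2w$, rooted at depth $h-2w$. One of them, $S$, avoids all these vertices.

Removing the branching nodes splits $K$ into paths. Apply Lemma 3 in $S$ to the sets $B_u$ along each path, and give each branching node an arbitrary leaf of $S$. Then (1) holds. Moreover, if $u'\in K$ is a child of $u$, the path between $\ell_u$ and $\ell_{u'}$ avoids $B_u\cap B_{u'}$. If one of the two nodes is branching, this is because the path lies in $S$.

The label of $u'$ belongs to the clause instances at both $u$ and $u'$. By Lemma 2(3), the maps chosen for $u$ and $u'$ agree on it. Consequently, each clause instance of $T$ is transformed by a single map on constants. That map fixes the symbols of the program, so the result is an instance of the same clause. This proves (2).

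Lemma 2(2) supplies a matching fact for each look-up of $T^\psi$. By (1), $\psi_{\ell_u}$ introduces no $*$ into the instance at any $u\in K$. This proves (3). ∎

### Theorem 1 (Loss of termination)

*Proof.* Fix a tree for $P$ on $C_h$, and let $b\ge2$ bound the lengths of the bodies in $P$. For any $m$, take a proof $T$ of width $w$ on $U_{h,m}$. It looks up all $m$ of the $next$ facts, since otherwise $P$ would accept a database that $R$ rejects. So $T$ has a path from the root with at least $\log_b m$ clause nodes.

Apply Lemma 4 with this path as the trunk and $L=1$. We obtain a guide on $C_h$ in which the path is clear. By Lemma 1, the fixed tree has a branch with at least $\log_b m$ steps. Since $m$ is arbitrary, the tree is infinite. ∎

### Theorem 2 (Exponential size)

*Proof.* Let $T$ be a proof of width $w$ on $U_{h,1}$. Note that $w(L-1)<n/4^w$. A clause node $u$ *hides* a look-up $v$ below it if $v$ has a label $leaf(x_1,x_1^0)$ and neither of its two constants occurs in the label of $u$. Call two nodes *independent* if their subtrees are disjoint.

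*Step 1: there are $L$ pairwise independent nodes that each hide a look-up.* Suppose not. Let $K$ consist of the root, all nodes that hide a look-up, and their ancestors. Unless $K$ is just the root, its tips are pairwise independent and each hides a look-up. So $K$ has at most $L$ tips, and Lemma 4 gives an unfolding $T^\varphi$.

Consider a look-up $v$ labelled $leaf(x_1,x_1^0)$ in $T$. Let $u$ be its lowest ancestor in $K$, and let $v'$ be the child of $u$ on the path to $v$. Either $v'=v$, or $v'$ is a clause node outside $K$ and so does not hide $v$. In both cases the label of $v'$ contains $x_1$ or $x_1^0$. Hence $x\in B_u$, and so $x\ne\ell_u$.

By Lemma 2(1), all look-ups of $T^\varphi$ are facts of $A_h$. Thus $P$ accepts $A_h$, a contradiction.

*Step 2: a family of guides.* Let $u_1,\dots,u_L$ be pairwise independent, with $u_i$ hiding $v_i$. Apply Lemma 4 to the trunk formed by the proper ancestors of $v_1,\dots,v_L$. This gives a guide $T^\psi$ on $A_h$ in which the path from the root to each $v_i$ is clear. Let $e_i$ be the fact assigned to $v_i$.

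For any tuple $f=(f_1,\dots,f_L)$ of $leaf$ facts of $A_h$, modify this guide as follows. For each $i$ with $f_i\ne e_i$, assign $f_i$ to $v_i$. In the subtree at $u_i$, also put $*$ at every position where $T$ has one of the two constants of $v_i$.

The label of $u_i$ does not change, because $u_i$ hides $v_i$. Each clause instance is therefore still the image of the corresponding instance in $T$ under a single map on constants that fixes the symbols of $P$. All assigned facts match their labels. So the result is a guide, which we call $T_f$. Whenever $f_i=e_i$, the path to $v_i$ is still clear in $T_f$, by independence.

*Step 3: counting branches.* Fix a tree for $P$ on $A_h$, and let $\beta_f$ be the branch that follows $T_f$. We claim that $\beta_f$ selects every $v_i$, and that the atom then selected unifies with $e_i$. If $f_i=e_i$, this is Lemma 1. Otherwise, let $f'$ be $f$ with $f_i$ replaced by $e_i$. The branch $\beta_{f'}$ selects $v_i$, and until then $\beta_f$ uses the same clauses and facts. The claim follows.

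For distinct tuples $f$ and $f'$, the branches agree until they first select some $v_i$ with $f_i\ne f_i'$. In an unreduced tree they separate there, which gives $n^L$ distinct finite branches.

In a reduced tree they separate there provided that one of the two facts is $e_i$, because that step succeeds. Restricting each $f_i$ to $e_i$ and one fixed other fact gives $2^L$ distinct finite branches. ∎

For $h<2w$, an unreduced tree on $A_h$ still has at least $n$ nodes. Take any leaf $\ell$. Since $P$ rejects $A_h$, Lemma 2(1) shows that the unfolding $\varphi_\ell(T)$ has a $leaf$ look-up, and that its look-ups for other predicates are facts of $A_h$. Follow it until the first $leaf$ look-up is selected. All earlier steps succeed, as in Lemma 1, and the node reached has $n$ children.

### Theorem 3 (Quadratic size)

*Proof.* Let $T$ be a proof on $U_{h,1}$. It looks up all $n$ of the $leaf$ facts: if it omitted the fact for $\ell$, then $\varphi_\ell(T)$ would be a proof on $A_h$.

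For the claim about $U_{h,1}$, put $T'=T$. For the claim about $A_h$, choose the leaf $\ell$ whose $leaf$ fact makes its first appearance in $T$ last, in left-to-right order, and put $T'=\varphi_\ell(T)$. Then at least $n-1$ look-ups for $leaf$ precede the first look-up of $T'$ that is not a fact of $A_h$.

Consider the derivations in the given tree that follow $T'$, except that at a $leaf$ look-up they may take the *false* child, if there is one. Stop each of them after $n-1$ look-ups for $leaf$.

These derivations select only look-ups whose labels are facts of the database. On $A_h$, this is because the leftmost rule visits look-ups from left to right. The labels contain no $*$, and the invariant in the proof of Lemma 1 survives the deletion of an atom. Hence every step that follows $T'$ succeeds, and each derivation does reach $n-1$ look-ups for $leaf$.

At each such look-up, one of two things happens. Either all $n$ facts unify with the selected atom, so the node has $n$ children, or there is a *false* child, so our derivations have two ways to continue.

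If some derivation meets the first case at least $n/2$ times, the tree has at least $n^2/2$ nodes. Otherwise every derivation meets the second case at least $n/2$ times, and there are at least $2^{n/2}$ derivations. Finally, $2^{n/2}\ge n^2/2$ for $n\ge16$. ∎

### Theorem 4 (Explicit stack)

*Proof.* Represent the atoms of $P$ as terms, and let $todo$ be a new predicate. The program $P'$ consists of

$$
\begin{aligned}
&goal\leftarrow todo([goal]) \qquad\qquad todo([\,])\leftarrow\\
&todo([H\mid S])\leftarrow todo([B_1,\dots,B_k\mid S]) &&\text{for each clause } H\leftarrow B_1,\dots,B_k \text{ of } P,\\
&todo([e(\bar X)\mid S])\leftarrow e(\bar X)\triangleright todo(S) &&\text{for each extensional } e.
\end{aligned}
$$

Up to renaming, the queries $todo([Q])$ in the leftmost TSLD-tree correspond one-to-one to the queries $Q$ in the leftmost SLD-tree for $P$. Indeed, a step for an intensional atom is simulated by one step, and a step for an extensional atom by one guard. An unsuccessful unification occurs only when the query has a single atom, so it ends the branch. Each such query accounts for $O(|D|)$ other nodes. This gives the size bound, and equivalence follows from the soundness and completeness of SLD-resolution.

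If $P$ is function-free and tail-recursive, replace each comma between body atoms by $\triangleright$ instead. The result is function-free and equivalent to $P$. Again every unsuccessful unification ends its branch, and each node of the SLD-tree accounts for $O(|D|)$ nodes. ∎

### Theorem 5 (Bounded stack)

*Proof.* The program $R_k$ has the following clauses, where $\bar S$ is a sequence of $2j-2$ variables.

$$
\begin{aligned}
goal&\leftarrow start(X)\triangleright run(X)\\
run(X)&\leftarrow stop(X)\\
run(X)&\leftarrow next(X,V,Y)\triangleright val(X,V),\,run(Y)\\
val(X,V)&\leftarrow all_1(X,V)\\
val(X,V)&\leftarrow deep_k(X,X,V)\\
all_0&\leftarrow\\
all_j(X,V,\bar S)&\leftarrow leaf(X,V)\triangleright all_{j-1}(\bar S) &&(1\le j\le k)\\
all_j(X,V,\bar S)&\leftarrow node(X,Y,Z)\triangleright op(A,B,V)\triangleright all_{j+1}(Y,A,Z,B,\bar S) &&(1\le j<k)\\
deep_j(W,X,V)&\leftarrow node(W,Y,Z)\triangleright deep_{j-1}(Y,X,V) &&(1\le j\le k)\\
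deep_j(W,X,V)&\leftarrow node(W,Y,Z)\triangleright deep_{j-1}(Z,X,V) &&(1\le j\le k)\\
deep_0(W,X,V)&\leftarrow node(X,Y,Z)\triangleright op(A,B,V)\triangleright val(Y,A),\,val(Z,B)
\end{aligned}
$$

After the guards are expanded, every clause has at most $2k+6$ variables.

*Equivalence.* Read $all_j$ as a conjunction of $j$ atoms for $val$, and read $deep_j(W,X,V)$ as $val(X,V)$. Every clause above is then true in the least model of $R\cup D$. So $R_k$ accepts only databases that $R$ accepts.

Conversely, take a proof of $val(x,v)$ in $R$ whose uses of the last clause of $R$ are nested to depth $d$. If $d<k$, a left-to-right traversal has at most $d+1\le k$ pending $val$ atoms, so $R_k$ proves $all_1(x,v)$. If $d\ge k$, the proof contains a descending chain of $k$ facts for $node$, starting at $x$. The $deep$ clauses then reduce $val(x,v)$ to its two immediate $val$ subgoals, and we use induction on $d$. The two programs thus agree on $val$, and hence on $run$ and $goal$.

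*Size.* On $A_h$, all calls to $val$, $all_j$ and $deep_j$ are ground. Let $F(d)$ be the largest size of a leftmost TSLD-tree for a query $val(x,x^c)$, where $x$ has height $d$.

Consider an $all_j$ query whose first pair is $(x,x^c)$. This pair is completely processed on at most one branch, because $val(x,x^c)$ has at most one proof in $R$. Let $a(d)$ be the largest number of $all$ queries met while processing it. Exactly two $op$ facts have a given result, so $a(0)=1$ and $a(d)\le1+4a(d-1)$. Thus $a(d)\le5^d\le n^3$. Each of these queries accounts for $O(n)$ nodes.

From $deep_k(x,x,x^c)$ we meet at most $2n$ queries for $deep$ before the next call to $val$, and each accounts for $O(n)$ nodes. They lead to at most $2n$ queries of the form $val(y,y^a),val(z,z^b)$, and to none if $d<k$. Both atoms are ground, so the tree for such a query has size at most $F(d-1)^2$.

For some $p=O(n^4)$ independent of $k$, we therefore have

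$$F(d)\le p\quad(d<k),\qquad\qquad F(d)\le p\,F(d-1)^2\quad(d\ge k).$$

The second inequality gives $pF(d)\le(pF(d-1))^2$. Hence $F(h)\le p^{\max(1,\,4n/2^k)}$.

The tree for $goal$ has $O(n)$ nodes outside the subtree for the single query $val(r,r^1),run(s)$, and the tree for $run(s)$ has size $O(n)$. The total size is $O(nF(h))=n^{O(1+n/2^k)}$. ∎
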